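# Minimax risk of misspecified least-squares estimation for discretely observed scalar stochastic differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the uniform least-squares risk bounds of Nakakita (2022) for misspecified ergodic stochastic differential equations can be improved in dimension one. Let the drift be $\beta$-Hölder and the diffusion coefficient $\alpha$-Hölder with $\alpha\ge\beta$, and let the constants of the class be sufficiently large. We observe $n$ steps of length $h$, where $n^{-1}\le h\le n^{-1/q}$ for an arbitrary fixed $q$. For fitting an Ornstein–Uhlenbeck drift or a constant diffusion coefficient, the minimax excess risk is of exact order
$$\frac1{nh}+\Big(\frac hn\Big)^{8(1+\beta)/(9+4\beta)} .$$
In this range, the rate $1/(nh)$ is therefore attainable if and only if $n^{1-4\beta}h^{17+12\beta}$ is bounded. For measurable drifts the condition is $nh^{17}=O(1)$, and for $\beta\ge1/4$ it always holds. For general nondegenerate linear models, locally Lipschitz in the case of the drift, one further term appears. It is sharp in the worst case over models of a given regularity.

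## 1. Introduction

### 1.1. Problem

Consider the scalar stochastic differential equation (SDE)
$$\mathrm dX_t=b(X_t)\,\mathrm dt+a(X_t)\,\mathrm dw_t,\qquad X_0=x_0,$$
with invariant law $\Pi$, observed at times $0,h,\dots,nh$. We fit a linear model $\theta^\top\phi$ to $b$, or to $A=a^2$, without assuming that the model is correct. The loss is half the squared $L^2(\Pi)$-distance. The excess risk is the expected loss minus its minimum over the model.

Nakakita (2022, Corollaries 4.5 and 4.9) bounds the excess risk of online gradient descent, uniformly over a class of Hölder coefficients, by constant multiples of
$$\frac{\log nh^2}{\sqrt{nh^2}}+h^{\beta/2}\quad\text{(drift)},\qquad \frac{\log nh}{\sqrt{nh}}+h^{\alpha/2}\quad\text{(diffusion)}.$$
Both bounds contain a discretization term, and the first does not tend to zero when $\beta=0$. We ask how much discretization error every estimator must incur on this class.

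### 1.2. Literature review

**1.2.1. Misspecification and the sampling step.** For smooth and correctly specified models, conditions of the form $nh^q\to0$ were weakened to arbitrary $q$ by Florens-Zmirou (1989), Yoshida (1992) and Kessler (1997). Iguchi and Beskos (2023) treat hypoelliptic models. These corrections are computed from the model, so they rely on its being true. Misspecified models are studied by McKeague (1984) for continuous observations. For discrete observations, Uchida and Yoshida (2011) obtain the rate $\sqrt{nh}$ under smoothness assumptions and $nh^2\to0$. We know of no published lower bound for the present problem that exceeds $1/(nh)$.

**1.2.2. Nonparametric inference at low frequency.** Hansen et al. (1998) and Gobet et al. (2004) recover a scalar diffusion from an eigenpair and the invariant density. Chorowski (2018) estimates the volatility function across observation frequencies. Our identity (4.4) is the one behind these methods, with the eigenfunction replaced by a time average. We also take from Gobet et al. (2004) the idea of perturbing the scale function while fixing the invariant density. Small changes of coordinates give lower bounds for another observation scheme in arXiv:2612.37289. These studies estimate whole functions. For a single integral we need to control a mixture of alternatives, with the exact dependence on $h$.

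**1.2.3. Nonlinear functionals.** Lower bounds by random signs, and the resulting change of rate at a critical smoothness, go back to Bickel and Ritov (1988) and Birgé and Massart (1995). Aronow and Lopatto (2026) study a related problem with a rough design density. Our final correction uses the double cross-fitting of Newey and Robins (2018) and the twicing kernels of Newey et al. (2004).

**1.2.4. Sequential estimation.** Galtchouk and Pergamenshchikov (2015) stop a local average once it contains a prescribed number of observations. We apply this device to very short intervals, which removes the need for a smooth invariant density.

### 1.3. Contributions

Let $\rho\in[0,1]$ be the Hölder exponent of $\phi'$ for a drift model, and that of $\phi$ for a diffusion model. Set
$$r_n=\frac1{nh}+\Big(\frac hn\Big)^{e_1}+\Big(\frac hn\Big)^{e_2},\qquad e_1=\frac{1+\beta+\rho}{2+\beta},\quad e_2=\frac{8(1+\beta)}{9+4\beta}.\tag{1.1}$$
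For $n^{-1}\le h\le n^{-1/q}$ and the nondegenerate linear models of Section 2.1, we prove two results.

1. If the constants of the class are large enough, no estimator improves on $r_n$ in the worst case over models (Theorem 3.3). The first and third terms are already necessary for the drift model $-\theta x$ and the diffusion model $A\equiv\theta$.
2. If $\alpha\ge\beta$, an explicit estimator attains $r_n$ up to a constant (Theorem 4.5). This estimator is not online gradient descent.

The exponents have a simple explanation. Below the spatial scale $\sqrt h$, the data behave like an observation of the scale function in white noise of level $\sqrt{h/n}$. The scale function has $2+\beta$ derivatives, and the best parameter depends on the reciprocal of its first derivative. The linear and quadratic parts of this dependence give $e_1$ and $e_2$.

**Table 1.** Excess risk for the drift model $-\theta x$, under the assumptions of Corollary 4.6.

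| Drift | Upper bound of Nakakita (2022) | Minimax order | Condition for $1/(nh)$ |
|---|---|---|---|
| $\beta=0$ | does not vanish | $\frac1{nh}+(h/n)^{8/9}$ | $nh^{17}=O(1)$ |
| $0<\beta<\frac14$ | $\frac{\log nh^2}{\sqrt{nh^2}}+h^{\beta/2}$ | $\frac1{nh}+(h/n)^{e_2}$ | $nh^{(17+12\beta)/(1-4\beta)}=O(1)$ |
| $\frac14\le\beta\le1$ | $\frac{\log nh^2}{\sqrt{nh^2}}+h^{\beta/2}$ | $\frac1{nh}$ | no further condition |

### 1.4. Outline

Section 2 defines the problem and collects uniform estimates. Section 3 proves the lower bounds, and Section 4 constructs the estimator. Sections 5 and 6 discuss the scope of the results. The appendices contain the proofs of the auxiliary lemmas.

### 1.5. Notation

We write $T=nh$, $\nu=h/n$ and $\ell=\log n$. The constant $C$ may change from line to line. It depends only on $x_0$ and on the parameters $\varpi,\rho,\zeta,p,q$ of Section 2.1. "Large $n$" means $n\ge C$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$, with the same uniformity.

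Lebesgue norms are $\|\cdot\|_r$, and moment norms of random variables are $\|\cdot\|_{L^r}$. The inner product and norm of $L^2(\Pi)$ carry the subscript $\Pi$. The identity function is $\iota$. We use $d_{\rm Hel}^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$, so that $d_{\rm Hel}^2\le\|P-Q\|_{\rm TV}\le2d_{\rm Hel}$.

## 2. Scalar diffusion processes and least-squares models

### 2.1. Statistical modelling

Let $\varpi=(\alpha,\beta,\gamma,\kappa_0,\kappa_1,\varkappa_1)$ with $\alpha,\gamma\in(0,1]$ and $\beta\in[0,1]$. The class $S_\varpi$ of Nakakita (2022) consists, in dimension one, of the measurable pairs $(a,b)$ such that
$$\kappa_0^{-1}\le A\le\kappa_0,\qquad |a(x)-a(y)|\le\kappa_0|x-y|^\alpha,\qquad |b(0)|\le\kappa_1,$$
$$|b(x)-b(y)|\le\kappa_1(|x-y|^\beta\vee|x-y|),\qquad xb(x)\le-\varkappa_1^{-1}|x|^{1+\gamma}+\varkappa_1 .$$
For an arbitrary fixed $q\ge1$, we assume throughout that

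**(S)** $\ n^{-1}\le h\le n^{-1/q}$.

Fix $\zeta\ge1$. Let $\mathcal H^\rho$ be the set of measurable $\varphi$ with
$$|\varphi(x)|\le\zeta(1+|x|^\zeta),\qquad|\varphi(x)-\varphi(y)|\le\zeta(1+|x|^\zeta)|x-y|^\rho\quad(|x-y|\le1).$$
A *model* is a known pair $(\Theta,\phi)$. Here $\Theta\subset\mathbf R^p$ is compact, convex and contained in the centred ball of radius $\zeta$. The map $\phi:\mathbf R\to\mathbf R^p$ satisfies the nondegeneracy condition $\int_{-\zeta}^\zeta\phi\phi^\top\mathrm dx\succeq\zeta^{-1}I_p$. We consider two cases.

**(D$_\rho$)** Each $\phi_k$ is locally absolutely continuous, $|\phi_k(0)|\le\zeta$ and $\phi_k'\in\mathcal H^\rho$. The loss is $f(\theta)=\frac12\int(\theta^\top\phi-b)^2\mathrm d\Pi$.

**(V$_\rho$)** Each $\phi_k$ belongs to $\mathcal H^\rho$. The loss is $f(\theta)=\frac12\int(\theta^\top\phi-A)^2\mathrm d\Pi$.

The *basic models* have $\Theta=[0,4]$, with $\phi(x)=-x$ for the drift and $\phi\equiv1$ for the diffusion coefficient. They satisfy (D$_1$) and (V$_1$), respectively, when $\zeta\ge4$. The minimax excess risk of a model is
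$$\mathcal R_n=\inf_{\hat\theta}\sup_{(a,b)\in S_\varpi}\mathbf E^{a,b}_{x_0}\Big[f(\hat\theta)-\min_\Theta f\Big],$$
where $\hat\theta$ ranges over $\Theta$-valued estimators based on $X_0,X_h,\dots,X_{nh}$.

### 2.2. Reduction to an integral functional

We use the classical theory of scalar diffusions (Itô and McKean, 1965; Fukushima, 2010). The invariant density is $\pi\propto A^{-1}\exp\int_0^x2b/A$. Set $c=A\pi/2$, so that $c'=b\pi$. The generator is $\mathcal Lg=\pi^{-1}(cg')'$, and $1/c$ is a scale density. The semigroup $P_t$ is self-adjoint on $L^2(\Pi)$, and
$$\langle g,\mathcal Lu\rangle_\Pi=-\int cg'u'\,\mathrm dx\tag{2.1}$$
for Lipschitz $g$ and for $u$ in the domain of $\mathcal L$.

Define $\Psi(\varphi)=\int\varphi c\,\mathrm dx$. Up to an additive constant,
$$f(\theta)=\tfrac12\theta^\top\Sigma\theta-\theta^\top\mathsf g,\qquad\Sigma=\int\phi\phi^\top\mathrm d\Pi,\qquad
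\mathsf g=\begin{cases}-\Psi(\phi')&\text{under (D}_\rho),\\ 2\Psi(\phi)&\text{under (V}_\rho).\end{cases}\tag{2.2}$$
Both problems thus reduce to the estimation of $\Psi$.

### 2.3. Uniform estimates

Since $(\log c)'=2b/A$, we have almost everywhere
$$|(\log c)'(x)|\le C(1+|x|),\qquad \operatorname{sgn}(x)(\log c)'(x)\le-|x|^\gamma/C\quad\text{for }|x|\ge C.\tag{2.3}$$
Hence $\pi(x)\le C\exp(-|x|^{1+\gamma}/C)$, and $\pi$ is uniformly bounded below on compact sets.

The estimates of Menozzi et al. (2021, Theorem 1.2), in the form given by Nakakita (2022, Theorem 3.1 and Lemma 3.2), have the following consequences. The transition density satisfies $p_t\le Ct^{-1/2}$ for $t\le2$. If $t(1+|x|)^2\le1$, then
$$p_t(x,y)\ge C^{-1}t^{-1/2}\ \text{ for }|x-y|\le\sqrt t,\qquad|\partial_xp_t(x,y)|\le Ct^{-1}e^{-|x-y|^2/(Ct)}\ \text{ for all }y.\tag{2.4}$$
For $t\le1$ and every $k$, the usual moment bounds give
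$$\mathbf E_x|X_t-x|^k\le C_kt^{k/2}(1+|x|)^k,\qquad P_t\iota=\iota+\int_0^tP_sb\,\mathrm ds,\qquad|P_tb(x)|\le C(1+|x|).\tag{2.5}$$

Theorem 3.6 of Nakakita (2022) gives $\|P_t(x,\cdot)-\Pi\|_{\rm TV}\le Ce^{C|x|}e^{-t/C}$. Thus $\langle g,P_tg\rangle_\Pi\le C\|g\|_\infty^2e^{-t/C}$ for bounded centred $g$. By the spectral theorem, $\mathcal L$ has a spectral gap of at least $1/C$.

Suppose that $X$ is stationary and $\Delta\le1$. Let $Y_i$ be a fixed functional of the path on $[i\Delta,(i+1)\Delta]$, and let $g(x)=\mathbf E_xY_0$. Splitting $Y_i$ into $g(X_{i\Delta})$ and a martingale difference gives
$$\operatorname{Var}\Big(\frac1N\sum_{i<N}Y_i\Big)\le\frac{2\mathbf EY_0^2}N+\frac{C\|g\|_\Pi^2}{N\Delta}.\tag{2.6}$$

The next two statements are proved in Appendix A. The second is an inequality of the type given by Lezaud (1998).

**Lemma 2.1.** *Let $P$ be a self-adjoint Markov operator on $L^2(\Pi)$ with norm at most $1-\lambda$ on centred functions, where $\lambda\in(0,1]$. Let $E$ be an operator with $\|E\|\le\lambda/4$. Write $(P+E)^N1=s_N+g_N$ with $s_N$ constant and $g_N$ centred. Then*
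$$|s_N|\le\Lambda^N,\qquad\|g_N\|_\Pi\le\frac{2\|E1\|_\Pi}\lambda\Lambda^N,\qquad\text{where }\ \Lambda=1+\langle1,E1\rangle_\Pi+\frac{2\|E1\|_\Pi\|E^*1\|_\Pi}\lambda .$$

**Corollary 2.2.** *Let $X$ be stationary, $\Delta\le1$ and $B$ a Borel set. The number of $i<N$ with $X_{i\Delta}\in B$ lies in $[N\Pi(B)/2,\,2N\Pi(B)]$, except with probability at most $2\exp(-N\Delta\Pi(B)/C)$.*

## 3. Lower bounds

We construct SDEs with a common invariant law and nearly equal scale functions. Their values of $\Psi$ differ because $\Psi$ depends nonlinearly on the derivative of the scale function.

### 3.1. The perturbed equations

The reference equation has $A_0=2$ and $b_0(x)=-\operatorname{sgn}(x)(|x|-4)_+$. Its invariant density $\pi_0$ is constant on $[-4,4]$.

Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $\|\psi^{(k)}\|_\infty\le1$ for $k\le3$. Let $\epsilon=1/J$ with $J\in\mathbf N$, and let $\delta_0\in(0,1/4]$. Until $\delta_0$ is fixed, the constants $C$ do not depend on it. For $\sigma\in\{-1,1\}^J$, define
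$$\chi_\sigma(x)=\delta_0\epsilon^{2+\beta}\sum_{k=0}^{J-1}\sigma_k\psi(x/\epsilon-k),\qquad S_\sigma=\iota+\chi_\sigma,\qquad A_\sigma=\frac2{S_\sigma'},\qquad b_\sigma=b_0+\frac{A_\sigma'}2 .$$

We have $8/5\le A_\sigma\le8/3$, $|A_\sigma'|\le C\epsilon^\beta$ and $|A_\sigma''|\le C\epsilon^{\beta-1}$, with absolute constants. Hence $(\sqrt{A_\sigma},b_\sigma)\in S_\varpi$ once $\kappa_0,\kappa_1,\varkappa_1$ exceed an absolute constant. Each of these equations has invariant density $\pi_0$. Therefore
$$\Psi_\sigma(\varphi)-\Psi_0(\varphi)=\pi_0(0)\int_0^1\varphi\Big(-\chi_\sigma'+\frac{(\chi_\sigma')^2}{1+\chi_\sigma'}\Big)\mathrm dx.\tag{3.1}$$

### 3.2. Approximation of the transition kernels

In this subsection, $n$ is large and $\epsilon\le h\wedge n^{-1/7}$. Let $\mathsf P_\sigma$ and $\mathsf P_0$ be the transition kernels at time $h$. Let $p_\sigma^\circ$ be the density at time $h$ for the coefficients $A_\sigma$ and $A_\sigma'/2$, that is, with $b_0$ removed. Let $g_h$ be the $N(0,2h)$ density, and set
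$$\mathsf d=\frac{|y-x|}{\sqrt h},\qquad\varrho=\delta_0\epsilon^{3+\beta}h^{-3/2}+n^{-1}.$$

**Lemma 3.1.** *If $\mathsf d\le\ell$, then*
$$\Big|\frac{p_\sigma^\circ(x,y)}{g_h(S_\sigma(y)-S_\sigma(x))}-1\Big|\le C\varrho(1+\mathsf d)^3 .$$

Appendix B contains the proof. The lemma lets us replace $\mathsf P_\sigma$ by a kernel that is affine in $\sigma$. Define
$$D_\sigma^\circ(x,y)=(\chi_\sigma(x)-\chi_\sigma(y))\frac{y-x}{2h}\mathbf 1\{|x|\le2,\ \mathsf d\le\ell\},$$
$$D_\sigma(x,y)=D_\sigma^\circ(x,y)-\int D_\sigma^\circ(x,y')\mathsf P_0(x,\mathrm dy').$$
Then $|D_\sigma|\le d_n:=2\ell\epsilon^2h^{-1/2}\to0$. Hence $\tilde{\mathsf P}_\sigma(x,\mathrm dy)=(1+D_\sigma(x,y))\mathsf P_0(x,\mathrm dy)$ is a Markov kernel.

**Proposition 3.2.** *For all $x$ and $\sigma$,*
$$d_{\rm Hel}^2\big(\mathsf P_\sigma(x,\cdot),\tilde{\mathsf P}_\sigma(x,\cdot)\big)\le C\varrho^2,\qquad\int D_\sigma(x,y)^2\,\mathsf P_0(x,\mathrm dy)\le C\delta_0^2\epsilon^{4+2\beta}/h .$$

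*Proof.* The second bound follows from (2.5).

If $|x|>2$, the two processes can be coupled until they reach $[0,1]$. This happens before time $h$ with probability at most $Ce^{-1/(Ch)}$, which is negligible by (S). Since $D_\sigma(x,\cdot)=0$, the first bound follows.

Let $|x|\le2$. Leaving $[-4,4]$ before time $h$ has negligible probability. Up to negligible errors in total variation, we may therefore replace $\mathsf P_\sigma(x,\cdot)$ and $\mathsf P_0(x,\cdot)$ by the densities $p_\sigma^\circ(x,\cdot)$ and $g_h(\cdot-x)$. Both give negligible mass to $\{\mathsf d>\ell\}$, because the corresponding coefficients are bounded. On $\{\mathsf d\le\ell\}$,
$$\frac{g_h(S_\sigma(y)-S_\sigma(x))}{g_h(y-x)}=\exp\Big(D_\sigma^\circ(x,y)-\frac{(\chi_\sigma(y)-\chi_\sigma(x))^2}{4h}\Big).$$
Since $\|\chi_\sigma\|_\infty^2/h\le\varrho$, Taylor's formula and Lemma 3.1 give
$$p_\sigma^\circ(x,y)=g_h(y-x)\big(1+D_\sigma^\circ(x,y)+O(\varrho(1+\mathsf d)^3)\big).$$
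Integration in $y$ shows that the centring term in $D_\sigma$ is $O(\varrho)$. The same expansion therefore holds with $D_\sigma$ in place of $D_\sigma^\circ$. As $1+D_\sigma\ge1/2$, the squared Hellinger distance is at most $C\varrho^2\int(1+\mathsf d)^6g_h(y-x)\,\mathrm dy$ plus a negligible term. ∎

### 3.3. Main results

**Theorem 3.3.** *There is an absolute constant $\kappa_*$ with the following property. Assume that $\kappa_0,\kappa_1,\varkappa_1,\zeta\ge\kappa_*$, that (S) holds, and that $n$ is large.*

*(i) For each basic model, $\mathcal R_n\ge C^{-1}(T^{-1}+\nu^{e_2})$.*

*(ii) For each $\rho\in[0,1]$, and for each of (D$_\rho$) and (V$_\rho$), there is a model with $p=1$, depending on $(n,h)$, for which $\mathcal R_n\ge C^{-1}r_n$.*

*Proof.* In all the examples below, $f(\theta)-\min f\ge(\theta-\theta^*)^2/C$, where $\theta^*=\mathsf g/\Sigma\in[0,4]$. We use Le Cam's argument. Suppose that the minimizers under a family of alternatives are at distance at least $s$ from the minimizer under a null hypothesis. If a mixture of the alternatives is within total variation $1$ of the null, then $\mathcal R_n\ge s^2/C$.

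We also use a tensorization bound. If two Markov kernels have squared Hellinger distance at most $t$ from every starting point, then their $n$-step path laws have squared Hellinger distance at most $nt$. This follows by integrating the affinity one step at a time.

**(Step 1)** *The term $1/T$.* For the drift model, take $A=2$ and $b(x)=-(1+t)x$, so that $\theta^*=1+t$.

For the diffusion model, take a smooth nondecreasing $A$ that equals $1$ on $(-\infty,-1]$ and $2$ on $[1,\infty)$, and take $b(x)=-A(x)(x-t)/2$. Then $\theta^*=1/\mathbf E[1/A(Z+t)]$ with $Z$ standard normal. This has a positive derivative at $t=0$.

In both cases, compare $t=0$ with $t=\delta_0T^{-1/2}$. By Girsanov's theorem, the Kullback–Leibler divergence between the continuous path laws is at most $C\delta_0^2$. A small $\delta_0$ gives $\mathcal R_n\ge1/(CT)$.

**(Step 2)** *The term $\nu^{e_2}$.* By Step 1, we may assume $\nu^{e_2}\ge1/T$. Take $J=\lceil\nu^{-2/(9+4\beta)}\rceil$. Since $h^2=\nu T\ge\nu^{1-e_2}$, we have
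$$h\ge\epsilon^{1/4},\qquad n\epsilon^{4+2\beta}/h\le\epsilon^{-1/2}.\tag{3.2}$$
Section 3.2 therefore applies, and $n\varrho^2\le2\epsilon^{3/2}h^{-2}+2/n\to0$. By Proposition 3.2, we may replace each $\mathsf P_\sigma$ by $\tilde{\mathsf P}_\sigma$ at a cost of $o(1)$ in total variation between the path laws.

Let $L_\sigma=\prod_{i=1}^n(1+D_\sigma(X_{(i-1)h},X_{ih}))$ be the resulting likelihood ratio. Then
$$\mathbf E_0[L_\sigma L_{\sigma'}]=(\mathsf P_0+E)^n1(x_0),$$
where $E$ has the kernel $(D_\sigma+D_{\sigma'}+D_\sigma D_{\sigma'})\mathsf P_0$. We apply Lemma 2.1 with $\lambda=h/C$. By (3.2),
$$\|E\|/\lambda\le Cd_n/h\le C\ell\epsilon^{13/8}.$$
Since $D_\sigma(x,\cdot)$ is centred, Proposition 3.2 gives $\|E1\|_\infty\le C\epsilon^{4+2\beta}/h$. Consequently
$$n\|E1\|_\Pi\|E^*1\|_\Pi/\lambda\le C\ell\epsilon^{9/8}\to0 .$$

It remains to account for the first step from $x_0$. The density of $\mathsf P_0(x_0,\cdot)$ with respect to $\Pi$ has squared norm $p_{2h}(x_0,x_0)/\pi_0(x_0)\le Ch^{-1/2}$. Moreover, $h^{-1/4}\|E1\|_\Pi/\lambda\to0$. Lemma 2.1 with $N=n-1$ and the Cauchy–Schwarz inequality now give, uniformly in the signs,
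$$\mathbf E_0[L_\sigma L_{\sigma'}]\le(1+o(1))\exp(n\langle1,E1\rangle_\Pi)=(1+o(1))\exp(n\sigma^\top\Gamma\sigma').$$

Here $\Gamma$ is the Gram matrix of the linear map $\mathbf R^J\ni t\mapsto D_t$ in $L^2(\Pi\otimes\mathsf P_0)$. Centring reduces this norm. By reversibility and (2.5),
$$t^\top\Gamma t\le\frac Ch\int\chi_t^2\,\mathrm d\Pi\le\frac{C\delta_0^2\epsilon^{5+2\beta}}h|t|^2 .$$
Thus $n\|\Gamma\|\le C\delta_0^2\epsilon^{1/2}$. For independent uniform signs,
$$\mathbf E\exp(n\sigma^\top\Gamma\sigma')\le\exp(n^2\|\Gamma\|^2J/2)\le\exp(C\delta_0^4).$$
For small fixed $\delta_0$ and large $n$, the mixture therefore has $\chi^2$-divergence at most $1/4$ from the null.

On the other hand, (3.1) gives $\Psi_\sigma(1)-\Psi_0(1)\ge\epsilon^{2+2\beta}/C$ for every $\sigma$. The quantity $\Sigma$ does not depend on $\sigma$, so (2.2) separates the minimizers by the same order. Hence $\mathcal R_n\ge\epsilon^{4+4\beta}/C\ge\nu^{e_2}/C$. This proves (i).

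**(Step 3)** *The term $\nu^{e_1}$.* If this is not the largest term of $r_n$, then (ii) follows from (i). Otherwise, take $J=\lceil\nu^{-1/(4+2\beta)}\rceil$. Then $h^2=\nu T\ge\nu^{1-e_1}\ge\epsilon^2$, and $n\epsilon^{4+2\beta}/h\le1$.

Let all signs be $+1$. By Proposition 3.2, the squared Hellinger distance between the path laws under $\sigma$ and under the null is at most $C(\delta_0^2+1/n)$. Fix $\delta_0$ small, and define
$$\varphi(x)=1-\epsilon^\rho\sum_{k=0}^{J-1}\psi'(x/\epsilon-k).$$
Then $\varphi\in\mathcal H^\rho$, $0\le\varphi\le2$ and $\int\varphi\,\mathrm d\Pi=1$. Use $\Theta=[0,4]$, with $\phi=-\int_0^x\varphi$ for the drift and $\phi=\varphi$ for the diffusion coefficient. In both cases $1\le\Sigma\le C$ and $0\le\mathsf g\le8/3$.

By (3.1),
$$\Psi_\sigma(\varphi)-\Psi_0(\varphi)\ge\pi_0(0)\delta_0\epsilon^{1+\beta+\rho}\|\psi'\|_2^2 .$$
Hence $\mathcal R_n\ge\epsilon^{2(1+\beta+\rho)}/C\ge\nu^{e_1}/C$. ∎

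## 4. Estimation at the minimax rate

We estimate $\Psi$ on intervals of fixed length and add the results. On each interval, long increments give a pilot scale function. One-step increments of this pilot then reveal the fine structure of the true scale function.

Throughout this section, $\alpha\ge\beta$ and $n$ is large. The process is stationary until the proof of Theorem 4.5.

### 4.1. Localization

Fix an integer $j$ with $|j|\le J_n:=\ell^{2/(2+\gamma)}$. Set $I_r=[j-r,j+r]$ and $\mu_j=\Pi(I_1)$. We write $y\lesssim z$ for $y\le C^{1+|j|}z$. This factor is $n^{o(1)}$.

By (2.3), $\mu_j\lesssim\pi\lesssim\mu_j$ on $I_3$. After reflecting the line if necessary, we may assume $j\le0$. Then (2.3) also gives
$$\int_{-\infty}^{j+3}(1+x^2)\,\mathrm d\Pi\lesssim\mu_j.\tag{4.1}$$
Let $\varphi$ vanish outside $I_1$, with $|\varphi|\lesssim1$ and $|\varphi(x)-\varphi(y)|\lesssim|x-y|^\rho$.

**Lemma 4.1.** *Let $\Phi(x)=\int_{-\infty}^x\varphi$ and*
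$$\check\Psi=\frac1{2T}\sum_{i=1}^n\big(\Phi(X_{ih})-\Phi(X_{(i-1)h})\big)\big(X_{ih}-X_{(i-1)h}\big).$$
*Then $\|\check\Psi-\Psi(\varphi)\|_{L^2}\lesssim(\mu_j/T)^{1/2}+\mu_jh^{1/2}+n^{-2}$.*

*Proof.* Reversibility and (2.5) give $\mathbf E\check\Psi=-h^{-1}\int_0^h\mathbf E[\Phi(X_t)b(X_0)]\,\mathrm dt$, whereas $\Psi(\varphi)=-\mathbf E[\Phi(X_0)b(X_0)]$. For $t\le h$,
$$|\Phi(X_t)-\Phi(X_0)|\lesssim|X_t-X_0|\big(\mathbf 1\{X_0\in I_2\}+\mathbf 1\{|X_t-X_0|\ge1\}\big).$$
The second event has negligible probability by (2.5) and (S). The bias bound now follows from (2.5), and the variance bound from (2.6). ∎

This estimator suffices when $\mu_jTh\le2$. In Sections 4.2–4.4, we assume instead that a deterministic number $\mu\le1$ is given with
$$\mu_j/4\le\mu\le2\mu_j,\qquad\mu Th\ge1/2.\tag{4.2}$$
Set
$$\tau=(\mu T)^{-1/2}\le\sqrt{2h},\qquad w=\mu/c .$$
From now on $w$ denotes this scale density. On $I_3$ we have $1\lesssim w\lesssim1$. Since $w'=-2bw/A$ and $\alpha\ge\beta$, the function $w'$ has supremum norm and $\beta$-Hölder constant $\lesssim1$ there.

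Fix a smooth even probability density $k$ supported in $[-1,1]$, and set $k_\epsilon=\epsilon^{-1}k(\cdot/\epsilon)$ and $K_\epsilon=2k_\epsilon-k_\epsilon*k_\epsilon$. We divide the data into four consecutive segments of nearly equal length, numbered $0,1,2,3$.

### 4.2. Sequential regression

Let $\Delta\le4h^{3/4}$ be a positive multiple of $h$. Consider a segment that starts at time $t_0$ and contains $N\asymp T/\Delta$ steps of length $\Delta$. Put $t_i=t_0+i\Delta$, $\xi_i=X_{t_i}$ and $\mathcal G_i=\sigma(X_t:t\le t_i)$.

Let $Y_i$, $0\le i<N$, be observable $\mathcal G_{i+1}$-measurable responses. Assume that on $\{\xi_i\in I_3\}$,
$$\mathbf E[Y_i|\mathcal G_i]=U(\xi_i),\qquad\mathbf E\big[|Y_i-U(\xi_i)|^8\big|\mathcal G_i\big]\lesssim\Delta^4,$$
where $U$ is $\mathcal G_0$-measurable and has Lipschitz constant $\lesssim1$ on $I_3$.

Partition $I_3$ into equal bins of length between $\Delta\tau/2$ and $\Delta\tau$. Let $M=\lfloor C_1^{-1-|j|}/\tau\rfloor$, where $C_1$ is a large constant. On each bin, define $\bar Y$ as the average response over the first $M$ visits. A bin is *full* if it receives at least $M$ visits.

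For the analysis only, we replace any missing response by the value of $U$ at the centre of its bin. The actual local estimator is set to zero if a bin in any segment is not full.

**Lemma 4.2.** *All bins are full, except with negligible probability. Moreover, $Z=\bar Y-U$ satisfies, for every $\mathcal G_0$-measurable function $g\in L^2(I_3)$,*
$$\mathbf E\Big[\Big|\int gZ\Big|^8\,\Big|\,\mathcal G_0\Big]\lesssim(\Delta\tau\|g\|_2)^8.\tag{4.3}$$

*Proof.* Let $B$ be a bin, and let $B^+\subset I_3$ be an interval of length $\sqrt\Delta$ that contains it. We have $T\Pi(B^+)\gtrsim\tau^{-2}\sqrt h\gtrsim h^{-1/2}$. Let $N^+$ count the visits to $B^+$ among $i<N-1$. By Corollary 2.2, $N^+\ge(N-1)\Pi(B^+)/2$ except with negligible probability.

By (2.4), each of these visits is followed by a visit to $B$ with conditional probability at least $\mathsf p=|B|/(C\sqrt\Delta)$. If $N_B$ counts the visits to $B$, successive conditioning gives $\mathbf E\exp(\mathsf pN^+/2-N_B)\le1$. Also, $\mathsf p(N-1)\Pi(B^+)/2\gtrsim1/\tau$, so this quantity exceeds $4M$ when $C_1$ is large. Thus $N_B<M$ has probability at most $e^{-M}$ plus a negligible term. Since $M$ grows as a power of $n$, a union bound over the bins proves the first claim.

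The contribution of the conditional means to $Z$ is pointwise $\lesssim\Delta\tau$, by the Lipschitz bound. The rest of $\int gZ$ is $\sum_i\mathsf a_i(Y_i-U(\xi_i))$. Here $\mathsf a_i=M^{-1}\int_Bg$ at the first $M$ visits to $B$, and $\mathsf a_i=0$ otherwise. Each $\mathsf a_i$ is $\mathcal G_i$-measurable, and
$$\sum_i\mathsf a_i^2\le\Delta\tau\|g\|_2^2/M\lesssim\Delta\tau^2\|g\|_2^2 .$$
For martingale differences $d_i$, the Burkholder–Rosenthal inequality (Burkholder, 1973) states that
$$\mathbf E\Big|\sum d_i\Big|^8\le C\,\mathbf E\Big(\sum\mathbf E[d_i^2|\mathcal G_i]\Big)^4+C\sum\mathbf E|d_i|^8 .$$
Applying it conditionally on $\mathcal G_0$ gives (4.3). ∎

### 4.3. A pilot scale function

Let $m=\lceil h^{-1/4}\rceil$ and $\Delta=2mh$. Fix a probability density $\vartheta\in C_c^\infty(1,2)$, and define
$$\omega_l=\frac{\vartheta(l/m)}m,\qquad\dot\omega_l=-\frac{\vartheta'(l/m)}{m^2h},\qquad u=\sum_l\omega_lP_{lh}\iota .$$
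By (2.1),
$$w=\frac{u'}v,\qquad\text{where }\ v(x)=\frac1\mu\int_{-\infty}^x\mathcal Lu\,\mathrm d\Pi.\tag{4.4}$$

On $I_3$, (2.4) gives $|(P_tb)'|\lesssim t^{-1/2}$ for $t\le\Delta$. By (2.5), $|u'-1|\lesssim\sqrt\Delta+1/m$, and so $1/2\le u'\le3/2$. In addition, $|\mathcal Lu|=|\sum_l\omega_lP_{lh}b|\lesssim1$. Hence $1\lesssim v\lesssim1$, and both $v$ and $u'=vw$ have Lipschitz constant $\lesssim1$.

Choose a function $G$ with $|G|+|G'|+|G''|\lesssim1$ and $G(t)=1/t$ on $[C^{-1-|j|},C^{1+|j|}]$. Here $C$ is large enough that this interval contains the values of $v$ and $w$ on $I_3$.

On segment $0$, form $\bar Y$ from the responses $Y_i=\sum_l\omega_lX_{t_i+lh}$. These satisfy the assumptions of Section 4.2 with $U=u$. Set
$$\hat u=k_{\epsilon_0}*\bar Y,\qquad\epsilon_0=h^{1/4}\tau^{1/2},\qquad
\hat v(x)=\frac1{\mu N}\sum_{i<N}\mathbf 1\{\xi_i\le x\}\sum_l\dot\omega_l(X_{t_i+lh}-\xi_i).$$
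Let $[\cdot]$ denote projection onto $[0,2]$. Let $\chi$ be a translate of a fixed smooth cutoff, equal to $1$ on $I_2$ and supported in $I_{5/2}$. Define
$$\tilde w=[\hat u']\,G(\hat v),\qquad\tilde s(x)=\int_{-\infty}^x\chi\tilde w,\qquad W=(P_h\tilde s)' .$$

The pilot $\tilde w$ need not be accurate to order $\tau$. The next proposition shows that one application of $P_h$ makes it so.

**Proposition 4.3.** *We have $|\tilde s'|\lesssim1$, and $|W|\lesssim1$ on $I_3$. For $x\in I_{3/2}$,*
$$\|W(x)-w(x)\|_{L^2}\lesssim\tau .$$

*Proof.* **(Step 1)** We show that $\|\hat v(x)-v(x)\|_{L^2}\lesssim\tau$ on $I_3$.

The inner sum in $\hat v$ has conditional mean $g(\xi_i)$, where $g=\sum_l\dot\omega_l(P_{lh}\iota-\iota)$. By (2.5), $|g(y)|\le C(1+|y|)$, and the conditional second moment is at most $C(1+\xi_i^2)/\Delta$. Thus (2.6) and (4.1) give $\operatorname{Var}\hat v(x)\lesssim\tau^2$.

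For the bias, note that $g-\mathcal Lu$ is obtained by applying a spectral multiplier to $\iota$. At the point $\lambda\ge0$ of the spectrum of $-\mathcal L$, the multiplier equals
$$-\frac1{mh}\cdot\frac1m\sum_lF_\lambda'(l/m),\qquad F_\lambda(t)=\vartheta(t)(e^{-\lambda mht}-1).$$
Every derivative of $F_\lambda$ is bounded uniformly in $\lambda mh$, because $\vartheta$ is supported in $(1,2)$. By Poisson summation, the Riemann sum differs from $\int F_\lambda'=0$ by $O(m^{-r})$ for every $r$. By (S), $\|g-\mathcal Lu\|_\Pi$ is therefore negligible. So is the bias, since $\mu\ge1/(2n)$.

**(Step 2)** Let $Q(x,y)=\int_y^\infty\partial_xp_h(x,z)\,\mathrm dz$, so that $W(x)=\int Q(x,y)\chi(y)\tilde w(y)\,\mathrm dy$. Since $\int\partial_xp_h(x,z)\,\mathrm dz=0$, (2.4) gives, for $x\in I_3$,
$$|Q(x,y)|+\sqrt h\,|\partial_yQ(x,y)|\le Ch^{-1/2}e^{-|x-y|^2/(Ch)}.\tag{4.5}$$
As $|\tilde w|\lesssim1$ by construction, this proves $|W|\lesssim1$.

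Let $s(x)=\int_{-\infty}^x\chi w$. Then $\mathcal Ls=\mu\chi'/\pi$ vanishes on $I_2$. Differentiate the identity $P_hs-s=\int_0^hP_t\mathcal Ls\,\mathrm dt$ and use (2.4). It follows that $\int Q(x,\cdot)\chi w-w(x)$ is negligible for $x\in I_{3/2}$.

**(Step 3)** It remains to integrate
$$\tilde w-w=[\hat u']\big(G(\hat v)-G(v)\big)+\frac{[\hat u']-\hat u'}v+\frac{\hat u'-u'}v$$
against $Q(x,\cdot)\chi$. The first term contributes $\lesssim\tau$ in $L^2$, by Step 1 and (4.5).

For the second term, (4.3) gives on $I_{5/2}$
$$\|\hat u'(y)-u'(y)\|_{L^8}\lesssim\epsilon_0+\Delta\tau\epsilon_0^{-3/2}\lesssim\tau^{1/4}.$$
Since $u'\in[1/2,3/2]$, we have $|[\hat u']-\hat u'|\le8|\hat u'-u'|^4$. This term also contributes $\lesssim\tau$.

For the third term, put $g_x=Q(x,\cdot)\chi/v$. By (4.5), $\|g_x'\|_1\lesssim h^{-1/2}$ and $\|g_x'\|_2\lesssim h^{-3/4}$. Integration by parts gives
$$\int g_x(\hat u'-u')=-\int g_x'(k_{\epsilon_0}*u-u)-\int(k_{\epsilon_0}*g_x')Z .$$
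By (4.3), its $L^2$ norm is $\lesssim\epsilon_0^2h^{-1/2}+\Delta\tau h^{-3/4}\lesssim\tau$. ∎

### 4.4. Correction from one-step increments

On segments $i=1,2,3$, apply Section 4.2 with $\Delta=h$. The response at time $t$ is $\tilde s(X_{t+h})$, so that $U=P_h\tilde s$. Proposition 4.3 and (2.5) verify the assumptions. Denote the outputs by $\bar Y^{(i)}=U+Z^{(i)}$, and set
$$\eta=h\tau=(\nu/\mu)^{1/2},\qquad\epsilon=\eta^{4/(9+4\beta)},\qquad\delta=\eta^{1/(2+\beta)},$$
$$\hat w_i=K_\epsilon'*\bar Y^{(i)},\quad\hat c_i=G(\hat w_i)\quad(i=1,2),\qquad\hat w_3=K_\delta'*\bar Y^{(3)} .$$
The local estimator is
$$\hat\Psi_\mu=\mu\int\varphi\,(\hat c_1+\hat c_2-\hat c_1\hat c_2\hat w_3).$$

**Proposition 4.4.** *With missing responses completed as in Section 4.2,*
$$\|\hat\Psi_\mu-\Psi(\varphi)\|_{L^2}\lesssim\mu(\tau+\eta^{e_1}+\eta^{e_2})\lesssim\mu_j^{1/3}r_n^{1/2}.$$

*Proof.* Put $R_i=\hat c_i-1/w$ and $g=\varphi\hat c_1\hat c_2$. Direct expansion gives
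$$\frac{\Psi(\varphi)-\hat\Psi_\mu}\mu=\int\varphi wR_1R_2+\int g(\hat w_3-w).\tag{4.6}$$
The pointwise estimates below hold on $I_{5/4}$.

**(Step 1)** For $i=1,2$, write $\hat w_i=w+B+N_i$, where
$$B=(K_\epsilon*w-w)+K_\epsilon*(W-w),\qquad N_i=K_\epsilon'*Z^{(i)} .$$
The regularity of $w$ gives $|K_\epsilon*w-w|\lesssim\epsilon^{1+\beta}$. By Proposition 4.3, including the bound $|W|\lesssim1$, and by (4.3),
$$\|B(x)\|_{L^2}\lesssim\epsilon^{1+\beta}+\tau,\qquad\|B(x)^2\|_{L^2}\lesssim\epsilon^{2+2\beta}+\tau,\qquad\|N_i(x)\|_{L^8}\lesssim\eta\epsilon^{-3/2}=\epsilon^{3/4+\beta}.$$

Let $D=G(w+B)-G(w)$. Then $|D|\lesssim|B|$ and $|R_i|\lesssim|B|+|N_i|$. Taylor's formula gives $|R_i-D-G'(w+B)N_i|\lesssim N_i^2$. Hence
$$\big|R_1R_2-G'(w+B)(DN_1+R_1N_2)\big|\lesssim B^2+\sum_{i=1,2}(|N_i|^3+N_i^4).$$
The right-hand side has $L^2$ norm $\lesssim\epsilon^{2+2\beta}+\tau$.

The coefficient of $N_i$ on the left is measurable at the start of segment $i$. For any such function $F$ supported in $I_1$, we have $\int FN_i=-\int(K_\epsilon'*F)Z^{(i)}$. By (4.3), this has conditional $L^2$ norm $\lesssim\eta\epsilon^{-1}\|F\|_2$. Since $\eta\epsilon^{-1}=\epsilon^{5/4+\beta}$, the two linear terms contribute $\lesssim\epsilon^{5/4+\beta}(\epsilon^{3/4+\beta}+\tau)$. Therefore
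$$\Big\|\int\varphi wR_1R_2\Big\|_{L^2}\lesssim\epsilon^{2+2\beta}+\tau .$$

**(Step 2)** Let $\Omega=\sup_{|t|\le2\delta}\|g(\cdot+t)-g\|_2$. The second integral in (4.6) equals
$$\int g\,K_\delta*(W-w)-\int(g-k_\delta*g)(w-k_\delta*w)-\int(K_\delta'*g)Z^{(3)} .$$
The first term has $L^2$ norm $\lesssim\tau$, and the second has absolute value $\lesssim\delta^{1+\beta}\Omega$. Since $\int K_\delta'=0$, we have $\|K_\delta'*g\|_2\le C\Omega/\delta$. By (4.3), the third term has conditional $L^2$ norm $\lesssim\eta\Omega/\delta=\delta^{1+\beta}\Omega$.

To bound $\Omega$, use $\hat w_i'=K_\epsilon*w'+K_\epsilon'*(W-w)+K_\epsilon''*Z^{(i)}$ for $i=1,2$. Together with the regularity of $\varphi$, this gives
$$\|\Omega\|_{L^2}\lesssim\delta^\rho+\delta\,(1+\tau/\epsilon+\eta\epsilon^{-5/2}).$$
Now $\delta^{2+\beta}=\eta\le\tau\wedge\epsilon$ and $\eta^2\epsilon^{-5/2}=\epsilon^{2+2\beta}$. The second integral in (4.6) therefore has $L^2$ norm $\lesssim\tau+\delta^{1+\beta+\rho}+\epsilon^{2+2\beta}$.

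Finally, $\delta^{1+\beta+\rho}=\eta^{e_1}$ and $\epsilon^{2+2\beta}=\eta^{e_2}$. The last inequality of the proposition follows from $\mu\eta^e=\mu^{1-e/2}\nu^{e/2}$ and $e_1,e_2\le4/3$. ∎

### 4.5. Main results

**Theorem 4.5.** *Assume (S) and $\alpha\ge\beta$. Every model satisfying (D$_\rho$) or (V$_\rho$) has $\mathcal R_n\le Cr_n$.*

*Proof.* The loss is bounded on $\Theta$, so we may assume that $n$ is large and $T\ge4$. Discard the first $\lceil1/h\rceil$ steps, which leaves at least $n/2$. For $t\in[1,2]$, reversibility gives
$$p_t(x_0,y)/\pi(y)=p_t(y,x_0)/\pi(x_0)\le C .$$
The law of the remaining data is thus at most $C$ times the stationary law. It suffices to treat the stationary case.

Let $\varphi\in\mathcal H^\rho$, and put $\varphi_j(x)=\varphi(x)(1-|x-j|)_+$. The sum of $\Psi(\varphi_j)$ over $|j|>J_n$ is negligible, because $J_n^{1+\gamma}/\ell\to\infty$.

For $|j|\le J_n$, let $\hat\mu_j$ be the empirical frequency of $[j-1,j+1]$. If $\hat\mu_jTh\le1$, estimate $\Psi(\varphi_j)$ by $\check\Psi$. Otherwise use $\hat\Psi_\mu$, where $\mu$ is the largest integer power of $2$ not exceeding $\hat\mu_j$. In either case, project the result onto $[-n,n]$.

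We check that this rule selects correctly, except with negligible probability.

- If $\mu_jTh\ge1/2$, Corollary 2.2 gives $\mu_j/2\le\hat\mu_j\le2\mu_j$.
- If $\mu_jTh<1/2$, then $\hat\mu_jTh\le1$. This is trivial when $Th\le1$. Otherwise, apply Corollary 2.2 to a superset of $[j-1,j+1]$ with mass $1/(2Th)$.

Thus either $\check\Psi$ is used and $\mu_jTh\le2$, or $\hat\Psi_\mu$ is used with $\mu$ satisfying (4.2). At most four powers of $2$ satisfy (4.2). We bound the error by the sum of the errors for these deterministic values. Incorrect selections and bins that are not full contribute negligibly, owing to the projection.

By Lemma 4.1 and Proposition 4.4, the sum $\hat\Psi$ of the local estimators satisfies
$$\|\hat\Psi-\Psi(\varphi)\|_{L^2}\le\sum_{|j|\le J_n}C^{1+|j|}\big(\mu_j^{1/3}r_n^{1/2}+n^{-2}\big)\le Cr_n^{1/2}.$$
The last step uses $\mu_j\le C\exp(-|j|^{1+\gamma}/C)$ with $\gamma>0$.

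This provides an estimator $\hat{\mathsf g}$ of $\mathsf g$ in (2.2). Let $\hat\Sigma$ be the empirical mean of $\phi\phi^\top$. By (2.6), the quantity $\Xi=\zeta\|\hat\Sigma-\Sigma\|+|\hat{\mathsf g}-\mathsf g|$ satisfies $\mathbf E\Xi^2\le Cr_n$.

Let $\hat\theta$ be the minimizer of $\frac12\theta^\top\hat\Sigma\theta-\theta^\top\hat{\mathsf g}$ over $\Theta$ with least norm, and let $\theta^*$ minimize $f$. Nondegeneracy gives $\Sigma\succeq I_p/C$, and hence
$$C^{-1}|\hat\theta-\theta^*|^2\le f(\hat\theta)-f(\theta^*)\le\Xi\,|\hat\theta-\theta^*| .$$
Therefore $f(\hat\theta)-f(\theta^*)\le C\Xi^2$. ∎

**Corollary 4.6.** *Assume that $\alpha\ge\beta$ and $\kappa_0,\kappa_1,\varkappa_1,\zeta\ge\kappa_*$. Let $n\to\infty$ under (S).*

*(i) For each basic model, $\mathcal R_n\asymp(nh)^{-1}+(h/n)^{8(1+\beta)/(9+4\beta)}$. In particular, $\mathcal R_n=O(1/(nh))$ if and only if $n^{1-4\beta}h^{17+12\beta}=O(1)$.*

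*(ii) For fixed $p$, the supremum of $\mathcal R_n$ over models with at most $p$ parameters satisfying (D$_\rho$) is of order $r_n$. The same holds for (V$_\rho$). This supremum is $O(1/(nh))$ if and only if the condition in (i) holds and $n^{1-\rho}h^{3+2\beta+\rho}=O(1)$.*

*Proof.* Combine Theorems 3.3 and 4.5, noting that $\nu^{e_1}=\nu\le1/T$ when $\rho=1$. The two conditions follow from
$$(T\nu^{e_2})^{9+4\beta}=n^{1-4\beta}h^{17+12\beta},\qquad(T\nu^{e_1})^{2+\beta}=n^{1-\rho}h^{3+2\beta+\rho}.\qquad∎$$

## 5. Discussion

Under the assumptions of Corollary 4.6, the terms $h^{\beta/2}$ and $h^{\alpha/2}$ in the bounds of Nakakita (2022) can be removed. The unavoidable discretization error depends on $h/n$, and it vanishes even for measurable drifts. We note the limits of this conclusion.

### Dimension

The upper bound relies on reversibility and on the scale function, so it is confined to dimension one. The bounds of Nakakita (2022) hold in every dimension and do not need our nondegeneracy condition.

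### Regularity

Theorem 3.3 holds for every $\alpha$. If $\alpha<\beta$, then $S_\varpi$ is contained in the class with $\beta$ replaced by $\alpha$, and Theorem 4.5 applies with that exponent. For the basic models, the two bounds still match when $\alpha\ge1/4$. In general they leave a gap for $\alpha<\beta$. We do not treat drift models that fail to be locally Lipschitz.

### Sampling and computation

Condition (S) includes every polynomially decreasing step with $nh\ge1$, but it excludes a fixed step. The estimator uses $n$ and the constants of the class. We have not examined whether it can match the computational cost of online gradient descent.

## 6. Conclusion

For scalar SDEs with $\alpha\ge\beta$, sufficiently large class constants and polynomially small steps, we have determined the minimax excess risk of misspecified least-squares estimation up to constants. For drifts of regularity below $1/4$, a condition on the sampling step is necessary for the parametric rate even when the fitted model is Ornstein–Uhlenbeck. For measurable drifts, this condition is exactly $nh^{17}=O(1)$.

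## Appendix A. Proofs of Lemma 2.1 and Corollary 2.2

*Proof of Lemma 2.1.* Projection onto the constants and onto their orthogonal complement gives
$$|s_{N+1}|\le(1+\langle1,E1\rangle_\Pi)|s_N|+\|E^*1\|_\Pi\|g_N\|_\Pi,$$
$$\|g_{N+1}\|_\Pi\le\|E1\|_\Pi|s_N|+(1-3\lambda/4)\|g_N\|_\Pi .$$
Both claims follow by induction from $s_0=1$ and $g_0=0$, since $\Lambda\ge1-\lambda/4$. ∎

*Proof of Corollary 2.2.* Apply Lemma 2.1 with $P=P_\Delta$, $\lambda=\Delta/C$ and $Eg=t\mathbf 1_BPg$, where $t=\pm\lambda/8$. The number of visits $N_B$ satisfies
$$\mathbf E(1+t)^{N_B}=s_N\le\exp\big(N\Pi(B)(t+|t|/4)\big).$$
For $0\le s\le1/8$, we have $\log(1+s)\ge15s/16$ and $\log(1-s)\ge-8s/7$. Markov's inequality then bounds each tail by $\exp(-N\lambda\Pi(B)/64)$. ∎

## Appendix B. Proof of Lemma 3.1

We omit the subscript $\sigma$.

**(Step 1)** *Natural scale.* The image under $S$ of the process with density $p^\circ$ has generator $\mathsf m^{-1}\partial^2$, where $\mathsf m=(S^{-1})'$. Let $\mathsf q_t$ be its transition density with respect to $\mathsf m(y)\,\mathrm dy$. Then $p^\circ(x,y)=\mathsf q_h(S(x),S(y))$.

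Define $H$ by $H(S(x))=-\int_0^x\chi-\chi(x)^2/2$. Differentiating twice gives $\mathsf m=1+H''$. Since $\int\psi=0$, the function $H$ is supported in $[0,1]$, and
$$\|H\|_\infty\le2\delta_0\epsilon^{3+\beta},\qquad\|H''\|_\infty\le\epsilon/2 .$$

Fix $y_1\le y_2$ with $r=y_2-y_1\le2\ell\sqrt h$. For $\operatorname{Re}z>0$, the resolvent kernel at $z^2$ is
$$\mathsf G_z(y_1,y_2)=u_+(y_1)u_-(y_2)/\mathsf W .$$
Here $u_\pm''=z^2\mathsf mu_\pm$, with $u_+(y)=e^{zy}$ for $y\le0$ and $u_-(y)=e^{-zy}$ for $y\ge1$. The Wronskian is $\mathsf W=u_+'u_--u_+u_-'$.

**(Step 2)** *Relative error of the resolvent.* Let $\operatorname{Re}z\ge1$ and $|z|\le6\ell/\sqrt h$. Since $\epsilon\le h\wedge n^{-1/7}$, both $|z|\|H''\|_\infty$ and $|z|^3\|H\|_\infty$ tend to zero uniformly.

Write $u_+=e^{zy}v$, so that $v''+2zv'=z^2H''v$. With $\mathsf k(t)=(1-e^{-2zt})/(2z)$, we have for $y\ge0$
$$v(y)=1+z^2\int_0^y\mathsf k(y-x)H''(x)v(x)\,\mathrm dx .$$
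On $[0,\infty)$, $|\mathsf k|\le1/|z|$, $|\mathsf k'|\le1$ and $|\mathsf k''|\le2|z|$. Put $V=\sup_{[0,1]}|v|$. Differentiating the integral equation gives $|v'|\le|z|V$. The differential equation then gives $|v''|\le3|z|^2V$ on $[0,1]$.

Two integrations by parts yield
$$v(y)-1=z^2H(y)v(y)+z^2\int_0^yH(x)\,\partial_x^2\big(\mathsf k(y-x)v(x)\big)\,\mathrm dx .$$
Thus $|v-1|\le8|z|^3\|H\|_\infty V$ everywhere, and in particular $V\le2$. The same argument applies to $u_-$. Evaluating the Wronskian at $1$ gives
$$\mathsf W=2zv(1)+v'(1)=2z+z^2\int_0^1Hv''\,\mathrm dx=2z\big(1+O(|z|^3\|H\|_\infty)\big).$$
Consequently
$$2z\,\mathsf G_z(y_1,y_2)=e^{-zr}\big(1+O(|z|^3\|H\|_\infty)\big).\tag{B.1}$$

**(Step 3)** *A bound for all frequencies.* We use the spectral representation (Itô and McKean, 1965, Section 4.11)
$$\mathsf q_t(y_1,y_2)=\int_0^\infty e^{-\lambda t}\,\mathsf e_{y_1y_2}(\mathrm d\lambda),\qquad\mathsf G_z(y_1,y_2)=\int_0^\infty\frac{\mathsf e_{y_1y_2}(\mathrm d\lambda)}{z^2+\lambda},$$
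in which $2|\mathsf e_{y_1y_2}|\le\mathsf e_{y_1y_1}+\mathsf e_{y_2y_2}$. Sobolev's inequality gives
$$\mathsf G_1(y,y)=\sup\Big\{g(y)^2:\int(g'^2+\mathsf mg^2)\le1\Big\}\le C .$$
For $\operatorname{Re}z\ge1$, we have $|z^2+\lambda|=|z+\mathrm i\sqrt\lambda|\,|z-\mathrm i\sqrt\lambda|\ge1$. Hence $(1+\lambda)/|z^2+\lambda|\le3|z|^2$, and $|\mathsf G_z|\le C|z|^2$.

By the residue theorem and Fubini's theorem, for any $z_0\ge1$,
$$\mathsf q_h(y_1,y_2)-g_h(r)=\frac1{2\pi}\int_{\mathbf R}e^{z^2h}\big(2z\,\mathsf G_z(y_1,y_2)-e^{-zr}\big)\,\mathrm d\xi,\qquad z=z_0+\mathrm i\xi.\tag{B.2}$$

**(Step 4)** *Inversion.* Choose $z_0=r/(2h)+h^{-1/2}$. Then
$$|e^{z^2h-zr}|=e^{-r^2/(4h)}\,e^{1-\xi^2h}.$$
By (B.1), the range $|\xi|\le4\ell/\sqrt h$ contributes to (B.2) at most
$$C\,g_h(r)\,\|H\|_\infty h^{-3/2}(1+r/\sqrt h)^3 .$$

On the remaining range, $|e^{z^2h}|\le e^{4\ell^2-\xi^2h}$. By Step 3 and $h\ge1/n$, its contribution is at most $Cn^Ce^{-12\ell^2}$. Since $g_h(r)\ge e^{-\ell^2}/C$, this is at most $g_h(r)/n$ for large $n$.

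Finally, take $\{y_1,y_2\}=\{S(x),S(y)\}$. Then $r\le\frac54|y-x|\le2\ell\sqrt h$, and the lemma follows. ∎
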